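\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\isi}{\texttt{ISI-CombUCB1}}
\newcommand{\rew}{\tilde{r}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tO}{\tilde{\mathcal{O}}}

\title{A Counting Proof of the Regret Bound for\\ Last Switch Dependent Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a last switch dependent bandit, the mean reward of an arm depends on how long the arm has been idle, or on how long it has been played without interruption.
Laforgue, Clerici, Cesa-Bianchi, and Gilad-Bachrach proved that their algorithm \isi{} has regret $\tO(KT^{3/4})$ against the best sequence of actions.
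Their proof approximates this sequence by a cyclic policy and then invokes a regret bound for combinatorial semi-bandits.
We give a direct proof of about a page, whose only probabilistic tool is Hoeffding's inequality.
It applies to the same algorithm with the same parameters, covers both of its versions, and gives smaller constants.
With slightly more careful counting, the argument yields $\tO(KT^{2/3})$ for the version used in practice, and $\tO(K\sqrt{T})$ after a small change to its index.
\end{abstract}

\section{INTRODUCTION}

A listener tires of a genre that is played ten times in a row, and may enjoy it again a week later.
Stationary bandit models cannot express such effects, since there the value of an action does not depend on the earlier ones.
To capture them, \citet{laforgue2022} introduced Last Switch Dependent (LSD) bandits, together with an algorithm, \isi, that plans its pulls in blocks of length $d$.
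Their main result (Theorem~1 therein) bounds its regret, with $K$ arms and horizon $T$, by
\begin{equation}\label{eq:original}
R_T \le \frac{KT}{d} + 47d\sqrt{KT\log\frac{T}{d}} + \left(\frac{\pi^2}{3}+1\right)Kd^3\,,
\end{equation}
which is $\tO(KT^{3/4})$ for $d \propto T^{1/4}$.
Here $\tO$ hides logarithmic factors.

In this work, we prove \eqref{eq:original} from Hoeffding's inequality and one counting observation.
We use no lemma of \citet{laforgue2022}, and no regret bound from the literature.

\paragraph{Technical contributions.}
The original proof has three stages: (1) it extracts a good window from the optimal sequence and deduces that a cyclic policy is nearly optimal; (2) it encodes blocks as the feasible sets of a Combinatorial Semi-Bandit (CSB); (3) it applies Theorem~6 of \citet{kveton2015}.
Most of the work lies inside that theorem, which is derived from a gap-dependent bound, itself proved through an infinite cascade of events.

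We dispense with all three stages.
An optimistic learner can be compared with any block, so we compare its $t$-th block with the $t$-th block of the optimal sequence, and no cyclic policy is needed.
It then remains to add up confidence radii.
If an entry of the reward table is used at most $m$ times per block, then its $(m+k)$-th use is planned with at least $k$ samples.
This observation handles initialization, repetitions inside a block, and the decay of the radii all at once.
We obtain \eqref{eq:original} with $5$ in place of $47$ and $3$ in place of $\pi^2/3+1$ (Theorem~\ref{thm:main}).

The proof also covers the memory-efficient version of \isi, for which \citet{laforgue2022} assert the bound without a separate argument.
That version reuses an entry within a block, so the theorem of \citet{kveton2015} does not apply to it as stated.
Section~\ref{sec:faster} derives faster rates from the same count, and Appendix~\ref{apx:general} treats progressive satiation.
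Neither is needed for Theorem~\ref{thm:main}.

\paragraph{Related works.}
The model, the algorithm, and the idea of ignoring the first pull of each arm in a block, including inequality \eqref{eq:sandwich} below, are due to \citet{laforgue2022}.
Their algorithm builds on \texttt{CombUCB1} \citep{gai2012}.
The closest simplification we know of is that of \citet{wang2017}, who replace the cascade of \citet{kveton2015} by an amortization argument, and also give a separate proof of their gap-free bound.
Using their analysis would shorten stage~(3), but would keep stages (1) and (2), and would not handle repeated entries.
Semi-bandits with repetitions are studied by \citet{nakamura2025}, for different algorithms.

Our tools are classical, and our contribution is to show that they suffice here.
The union bound over sample sizes comes from the analysis of UCB1 \citep{auer2002a}.
Bounding regret by a sum of confidence radii is standard, see e.g., \citet{russo2014}.
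The fact that a bounded lag between pulls and available samples has only an additive cost is borrowed from bandits with delayed feedback \citep{joulani2013}.

Regarding faster rates, $\sqrt{T}$ bounds against a fraction of the optimum are known when rewards increase with the idle time, with concavity \citep{kleinberg2018} or without it \citep{simchi2021}.
The latter result is the closest to our Proposition~\ref{prop:sqrt}, which needs no monotonicity in the idle time and competes with the exact optimum, but is not computationally efficient.
\citet{foussoul2023} give efficient approximation algorithms for monotone LSD bandits.
Finally, for linear bandits with a fixed finite memory, \citet{ann2026} improve the $T^{3/4}$ bound of \citet{clerici2023} to $\sqrt{T}$ by refining the analysis of a block algorithm.

\section{LSD BANDITS}

There are $K$ arms, and the learner pulls one arm $a_u$ at each time step $u = 1, \ldots, T$.
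Every arm $a$ has a state $\tau_a(u)$, which starts at $1$ and evolves as
\[
\tau_a(u+1) =
\begin{cases}
\min\{\tau_a(u), 0\} - 1 & \text{if } a_u = a,\\
\max\{\tau_a(u), 0\} + 1 & \text{if } a_u \ne a.
\end{cases}
\]
Thus an arm is in state $-j$ after exactly $j$ consecutive pulls, and in state $j$ when $j \ge 1$ idle steps have followed its last pull.

\begin{definition}[LSD bandit]
An LSD bandit is given by unknown functions $\mu_a \colon \Z \to [0,1]$, one per arm, each nondecreasing on the negative integers $\Z^-$.
Conditionally on the past and on $a_u$, the reward $X_u \in [0,1]$ observed at step $u$ has mean $r_u = \mu_{a_u}(\tau_{a_u}(u))$.
\end{definition}

The range $[0,1]$ of the rewards is also required by the original proof, through the theorem it invokes.
Fix a sequence of $T$ arms with the largest sum of mean rewards, and call these means $r^*_1, \ldots, r^*_T$.
The regret is
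\[
R_T = \sum_{u=1}^T r^*_u - \E\left[\sum_{u=1}^T r_u\right].
\]
We use Hoeffding's inequality in its martingale form (\citealp{hoeffding1963}; see also \citealp[Lemma~A.7]{cesa2006}).
It states that if $Y_1, \ldots, Y_k \in [0,1]$ satisfy $\E[Y_j \mid Y_1, \ldots, Y_{j-1}] = \mu$ for all $j$, then for all $x \ge 0$,
\begin{equation}\label{eq:hoeffding}
\Prob\left(\left|\frac{Y_1 + \cdots + Y_k}{k} - \mu\right| > x\right) \le 2e^{-2kx^2}.
\end{equation}

\section{PROPOSED ANALYSIS}
\label{sec:analysis}

As in the theorem that we reprove, we assume in this section and the next that every $\mu_a$ is constant on $\Z^-$.
The block length $d \ge 1$ divides $T$, and $n = T/d$ is the number of blocks.

\paragraph{Algorithm.}
A block is a sequence of $d$ arms.
A pull in a block is a \emph{repeat} if its arm occurs earlier in that block, and its \emph{gap} $g < d$ is the distance to the previous occurrence.
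A repeat takes place in state $g-1$ if $g \ge 2$, and in a negative state if $g = 1$.
Its mean reward is therefore determined by its arm and its gap, whatever happened before the block.

\isi{} files the reward of each repeat in a \emph{cell} of a table, and ignores the other rewards.
\citet{laforgue2022} describe two tables.
Each has at most $L$ cells, and a block uses any one cell at most $m$ times, with the following values.
\begin{center}
\begin{tabular}{|l|l|c|c|}\hline
version & cell of a repeat & $L$ & $m$\\\hline
positional (their CSB encoding) & (arm, gap, position in the block) & $Kd^2$ & $1$\\\hline
pooled (their Algorithm~1) & (arm, gap) & $Kd$ & $d$\\\hline
\end{tabular}
\end{center}
In both cases $Lm = Kd^2$, and all pulls of a cell $e$ have the same mean $\mu(e)$.
We write $\sum_{e \in B}$ for a sum over the cells of the repeats of a block $B$, counted with multiplicity.

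Let $N_t(e)$ be the number of rewards filed in $e$ before block $t$, and $\hat\mu_t(e)$ their average.
With exploration parameter $\alpha = 1.5$, the index of $e$ is
\[
U_t(e) = \hat\mu_t(e) + c_t(e), \qquad \text{where} \quad c_t(e) = \sqrt{\frac{1.5\log t}{N_t(e)}}\,,
\]
and $U_t(e) = +\infty$ if $N_t(e) = 0$.
For $t = 1, \ldots, n$, the algorithm plays a block $B_t$ that maximizes $\sum_{e \in B} U_t(e)$, with ties broken arbitrarily.

\paragraph{Approximation.}
Let $r(B \mid \btau)$ be the total mean reward of a block $B$ played from the states $\btau$, and let $\rew(B) = \sum_{e \in B}\mu(e)$ be the part due to repeats.
At most $K$ pulls of $B$ are not repeats, and each has mean in $[0,1]$, so
\begin{equation}\label{eq:sandwich}
\rew(B) \le r(B \mid \btau) \le \rew(B) + K\,.
\end{equation}
Cut the optimal sequence into blocks $B^*_1, \ldots, B^*_n$.
Let $D_t$ be the sum of $r^*_u - r_u$ over the steps of block $t$, so that $R_T = \E\big[\sum_t D_t\big]$.
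Clearly $D_t \le d$, and applying \eqref{eq:sandwich} to $B^*_t$ and to $B_t$ gives
\begin{equation}\label{eq:approx}
D_t \le K + \rew(B^*_t) - \rew(B_t)\,.
\end{equation}

\paragraph{Estimation.}
We can now state and prove the regret bound.

\begin{theorem}\label{thm:main}
Suppose that every $\mu_a$ is constant on $\Z^-$, and that $d$ divides $T$.
Both versions of \isi, with $\alpha = 1.5$, satisfy
\begin{equation}\label{eq:main}
R_T \le \frac{KT}{d} + 5\sqrt{LT\log\frac{T}{d}} + 3Lmd
\le \frac{KT}{d} + 5d\sqrt{KT\log\frac{T}{d}} + 3Kd^3\,.
\end{equation}
In particular \eqref{eq:original} holds, and $R_T = \tO(KT^{3/4})$ for $d \propto T^{1/4}$.
\end{theorem}

\begin{proof}
Number the pulls of each cell chronologically, and call the first $m$ of them \emph{early}.
Since a block contains at most $m$ pulls of a cell,
\begin{equation}\label{eq:lag}
\text{if pull number $m+k$ of cell $e$ lies in block $t$, then $N_t(e) \ge k$.}
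\end{equation}
Let $F_t$ be the event that $|\hat\mu_t(e) - \mu(e)| > c_t(e)$ for some cell with $N_t(e) \ge 1$.
Call block $t$ \emph{bad} if it contains an early pull or if $F_t$ occurs, and \emph{good} otherwise.

\medskip\noindent\emph{Bad blocks.}
At most $Lm$ blocks contain an early pull.
The cell of a pull is known before its reward is drawn, so \eqref{eq:hoeffding} applies to the successive rewards of a cell $e$, continued by the constant $\mu(e)$ after the last one.
The average of the first $k$ of them thus differs from $\mu(e)$ by more than $\sqrt{1.5\log(t)/k}$ with probability at most $2t^{-3}$.
Since $N_t(e) \le mt$, a union bound over $e$ and $k \le mt$ gives
\begin{equation}\label{eq:failure}
\Prob(F_t) \le 2Lm/t^2\,.
\end{equation}
Now $F_1$ is empty and $\sum_{t \ge 2} t^{-2} < 1$, so the expected number of bad blocks is at most $3Lm$.
They contribute at most $3Lmd$ to $R_T$.

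\medskip\noindent\emph{Good blocks.}
If block $t$ is good, then $U_t(e) \ge \mu(e)$ for every cell, and by \eqref{eq:lag} every cell of $B_t$ has $N_t(e) \ge 1$.
By the choice of $B_t$,
\begin{equation}\label{eq:optimism}
\rew(B^*_t) \le \sum_{e \in B^*_t} U_t(e) \le \sum_{e \in B_t} U_t(e) \le \rew(B_t) + \sum_{e \in B_t} 2c_t(e)\,,
\end{equation}
and \eqref{eq:approx} yields $D_t \le K + \sum_{e \in B_t} 2c_t(e)$.
By \eqref{eq:lag}, pull number $m+k$ of a cell adds at most $\sqrt{6\log(n)/k}$ to this sum.
Let $M(e)$ be the total number of pulls of $e$, so that $\sum_e M(e) \le T$.
Using $\sum_{k \le M} k^{-1/2} \le 2\sqrt{M}$ and then Cauchy--Schwarz, we get
\begin{equation}\label{eq:sum}
\sum_{t \text{ good}} D_t \le Kn + 2\sqrt{6\log n}\,\sum_e \sqrt{M(e)} \le Kn + 2\sqrt{6LT\log n}\,.
\end{equation}
Adding the two contributions proves \eqref{eq:main}, because $2\sqrt6 < 5$ and $L \le Lm = Kd^2$.
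\end{proof}

\begin{remark}
We followed the index and initialization of Algorithm~1 in \citet{laforgue2022}.
One could instead run the positional version with the conventions of \citet{kveton2015}, who use $\log(t-1)$ in the index, and start with at most $L$ blocks, chosen independently of the rewards, from which one sample per cell is kept.
In that case, declare these blocks bad and number only the samples that are kept.
Then $N_t(e) \le t-1$ and $\Prob(F_t) \le 2L/(t-1)^2$ for $t \ge 2$.
The proof gives \eqref{eq:main} with $\pi^2/3+1$ in place of $3$, which still implies \eqref{eq:original}.
\end{remark}

\section{FASTER RATES}
\label{sec:faster}

For the pooled version, the middle term of \eqref{eq:main} is only of order $\sqrt{KdT\log n}$.
The rate $T^{3/4}$ is then caused by the term $Kd^3$, which comes from our crude treatment of bad blocks.
A more careful treatment improves the rate with no change to the algorithm.
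Both results of this section are proved in Appendix~\ref{apx:proofs}.

\begin{proposition}\label{prop:twothirds}
Under the assumptions of Theorem~\ref{thm:main}, the pooled version of \isi{} satisfies
\[
R_T \le \frac{KT}{d} + 5\sqrt{KdT\log n} + \left(4 + \sqrt{6\log n}\right)Kd^2\,,
\]
which is $\tO(KT^{2/3})$ for $d \propto T^{1/3}$.
\end{proposition}

\citet{laforgue2022} argue that \eqref{eq:original} is tight up to logarithmic factors, on the basis of the CSB lower bound of \citet{kveton2015}.
That lower bound is proved on a specific family of path problems, and Proposition~\ref{prop:twothirds} shows that it does not carry over to the pooled algorithm on LSD bandits.

We can go further, because cells with a large gap are rarely used: the gaps of an arm add up to at most the elapsed time.
This constraint is familiar from relaxations of the planning problem, see e.g., \citet{foussoul2023}.
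To exploit it we cap the index at $1$, as in \citet{wang2017}, and replace $\log t$ by $\log T$.

\begin{proposition}\label{prop:sqrt}
Under the assumptions of Theorem~\ref{thm:main}, run the pooled version with the index
$U_t(e) = \min\big\{1,\, \hat\mu_t(e) + \sqrt{1.5\log(T)/N_t(e)}\big\}$, where $U_t(e) = 1$ if $N_t(e) = 0$.
Then, with $H = 1 + \log d$,
\[
R_T \le \frac{KT}{d} + 5K\sqrt{HT\log T} + KdH + 2K\,,
\]
which is $\mathcal{O}(K\sqrt{T}\log T)$ for $d \propto \sqrt{T}$.
\end{proposition}

Stationary bandits are LSD bandits, and their minimax regret is $\Omega(\sqrt{KT})$ for $T \ge K \ge 2$ \citep{auer2002b}.
The dependence on $T$ in Proposition~\ref{prop:sqrt} is therefore optimal up to a logarithmic factor.
We do not claim optimality in $K$.
Like \eqref{eq:original}, all our bounds assume that the maximization over blocks is solved exactly.

\begin{thebibliography}{99}

\bibitem[Ann et~al.(2026)]{ann2026}
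H.~Ann, H.~Choi, T.~Hwang, Y.~Shin, H.~Cheong, and M.~Oh.
Generalized linear bandits with memory.
arXiv:2608.15848, 2026.

\bibitem[Auer et~al.(2002a)]{auer2002a}
P.~Auer, N.~Cesa-Bianchi, and P.~Fischer.
Finite-time analysis of the multiarmed bandit problem.
\emph{Machine Learning}, 47:235--256, 2002a.

\bibitem[Auer et~al.(2002b)]{auer2002b}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire.
The nonstochastic multiarmed bandit problem.
\emph{SIAM Journal on Computing}, 32(1):48--77, 2002b.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{cesa2006}
N.~Cesa-Bianchi and G.~Lugosi.
\emph{Prediction, Learning, and Games}.
Cambridge University Press, 2006.

\bibitem[Clerici et~al.(2023)]{clerici2023}
G.~Clerici, P.~Laforgue, and N.~Cesa-Bianchi.
Linear bandits with memory: from rotting to rising.
arXiv:2302.08345, 2023.

\bibitem[Foussoul et~al.(2023)]{foussoul2023}
A.~Foussoul, V.~Goyal, O.~Papadigenopoulos, and A.~Zeevi.
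Last switch dependent bandits with monotone payoff functions.
arXiv:2306.00338, 2023.

\bibitem[Gai et~al.(2012)]{gai2012}
Y.~Gai, B.~Krishnamachari, and R.~Jain.
Combinatorial network optimization with unknown variables: multi-armed bandits with linear rewards and individual observations.
\emph{IEEE/ACM Transactions on Networking}, 20(5):1466--1478, 2012.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem[Joulani et~al.(2013)]{joulani2013}
P.~Joulani, A.~Gy\"orgy, and C.~Szepesv\'ari.
Online learning under delayed feedback.
In \emph{ICML}, 2013. arXiv:1306.0686.

\bibitem[Kleinberg and Immorlica(2018)]{kleinberg2018}
R.~Kleinberg and N.~Immorlica.
Recharging bandits.
In \emph{FOCS}, pages 309--319, 2018.

\bibitem[Kveton et~al.(2015)]{kveton2015}
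B.~Kveton, Z.~Wen, A.~Ashkan, and C.~Szepesv\'ari.
Tight regret bounds for stochastic combinatorial semi-bandits.
In \emph{AISTATS}, 2015. arXiv:1410.0949.

\bibitem[Laforgue et~al.(2022)]{laforgue2022}
P.~Laforgue, G.~Clerici, N.~Cesa-Bianchi, and R.~Gilad-Bachrach.
A last switch dependent analysis of satiation and seasonality in bandits.
In \emph{AISTATS}, 2022. arXiv:2110.11819.

\bibitem[Nakamura et~al.(2025)]{nakamura2025}
S.~Nakamura, Y.~Kuroki, and W.~Chen.
Multi-play combinatorial semi-bandit problem.
arXiv:2509.09933, 2025.

\bibitem[Russo and Van~Roy(2014)]{russo2014}
D.~Russo and B.~Van~Roy.
Learning to optimize via posterior sampling.
\emph{Mathematics of Operations Research}, 39(4):1221--1243, 2014.

\bibitem[Simchi-Levi et~al.(2021)]{simchi2021}
D.~Simchi-Levi, Z.~Zheng, and F.~Zhu.
Offline planning and online learning under recovering rewards.
arXiv:2106.14813, 2021.

\bibitem[Wang and Chen(2017)]{wang2017}
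Q.~Wang and W.~Chen.
Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications.
In \emph{NIPS}, 2017. arXiv:1703.01610.

\end{thebibliography}

\appendix

\section{TECHNICAL PROOFS}
\label{apx:proofs}

Both proofs use the notation of the proof of Theorem~\ref{thm:main}.

\subsection{Proof of Proposition~\ref{prop:twothirds}}

Now call block $t$ bad only if it uses a cell with $N_t(e) = 0$, or if $F_t$ occurs.
There are at most $L = Kd$ blocks of the first kind.
By \eqref{eq:failure}, the expected number of blocks of the second kind is at most
\[
\sum_{t \ge 1} \min\left\{1, \frac{2Kd^2}{t^2}\right\} \le \int_0^\infty \min\left\{1, \frac{2Kd^2}{x^2}\right\} \mathrm{d}x = 2d\sqrt{2K} \le 3Kd\,.
\]
Bad blocks thus contribute at most $4Kd^2$ to $R_T$.
Inequality \eqref{eq:optimism} still holds in all other blocks.
These may now contain early pulls, but there are at most $Kd^2$ such pulls, and each has $2c_t(e) \le \sqrt{6\log n}$ because $N_t(e) \ge 1$.
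Hence \eqref{eq:sum} holds with the extra term $Kd^2\sqrt{6\log n}$.
\qed

\subsection{Proof of Proposition~\ref{prop:sqrt}}

Let $F$ be the event that $|\hat\mu_t(e) - \mu(e)| > \sqrt{1.5\log(T)/N_t(e)}$ for some $t$ and some $e$ with $N_t(e) \ge 1$.
By \eqref{eq:hoeffding} and a union bound over the cells and the sample sizes $k \le T$, we have $\Prob(F) \le 2Kd/T^2$.
This event contributes at most $T\,\Prob(F) \le 2K$ to $R_T$.

Outside $F$ we have $U_t(e) \ge \mu(e)$ for all $t$ and $e$.
The first two inequalities of \eqref{eq:optimism} thus hold in every block, and \eqref{eq:approx} gives
\[
D_t \le K + \sum_{e \in B_t}\big(U_t(e) - \mu(e)\big)\,.
\]
Each summand is at most $1$, and also at most $\sqrt{6\log(T)/N_t(e)}$ when $N_t(e) \ge 1$.

The gaps of an arm $a$ within one block add up to less than $d$.
Therefore a block uses the cell $(a,g)$ at most $m_g = \lfloor d/g \rfloor$ times, and $\sum_g g\,M(a,g) \le T$.
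Bound the summand by $1$ for the first $m_g$ pulls of each cell $(a,g)$.
Since $\sum_{g \le d} 1/g \le H$, these pulls cost at most $KdH$ in total.
For the other pulls, \eqref{eq:lag} holds with $m_g$ in place of $m$.
Summing as in \eqref{eq:sum}, they cost at most
\[
2\sqrt{6\log T}\,\sum_{a,g}\sqrt{M(a,g)}
\le 2\sqrt{6\log T}\,\sum_a \sqrt{\sum_{g \le d} \frac1g}\,\sqrt{\sum_{g \le d} g\,M(a,g)}
\le 5K\sqrt{HT\log T}\,.
\]
Adding these terms to $Kn + 2K$ completes the proof.
\qed

\section{GENERAL CASE WHEN $\mu_a$ VARIES ON $\Z^-$}
\label{apx:general}

We now assume only that each $\mu_a$ is nondecreasing on $\Z^-$.
For this case, \citet{laforgue2022} restrict \isi{} to blocks whose first two arms differ, which requires $K, d \ge 2$.
We call such blocks \emph{admissible}.

An admissible block determines the state of each of its repeats.
A repeat with gap $g \ge 2$ has state $g-1$.
A repeat with gap $1$ belongs to a run of pulls of one arm that starts at position $2$ or later, and its state is $-j$, where $j$ is the number of earlier pulls in that run.
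Cells are now labelled by this state instead of the gap.
There are at most $2d$ such states, so $(L,m) = (2Kd^2, 1)$ in the positional version and $(L,m) = (2Kd, d)$ in the pooled one.
For admissible blocks, $\rew$ is defined as before and \eqref{eq:sandwich} still holds.
The only new difficulty is that $B^*_t$ may not be admissible, and changing its first pull repairs this.

\begin{lemma}\label{lem:repair}
Let $B$ be any block, and let $B'$ be an admissible block that agrees with $B$ at positions $2, \ldots, d$.
Then $r(B \mid \btau) \le \rew(B') + K + 1$ for all $\btau$.
\end{lemma}

\begin{proof}
Set aside position $1$, and the first occurrence of each arm among positions $2, \ldots, d$.
These pulls contribute at most $K+1$ to $r(B \mid \btau)$.
Every other position $s$ is a repeat in both blocks, with the same arm $a$ and the same gap $g$.
If $g \ge 2$, its state is $g-1$ in both.
If $g = 1$, let $-j$ be its state in $B'$.
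Then $s - j \ge 2$, so positions $s-j, \ldots, s-1$ carry arm $a$ in $B$ as well.
The state in $B$ is thus at most $-j$, and by monotonicity the mean reward is at most $\mu_a(-j)$.
In both cases position $s$ earns no more in $B$ than in $B'$, and the remaining terms of $\rew(B')$ are nonnegative.
\end{proof}

Breaking the initial run in this way is a variant of the device in Lemma~2 of \citet{laforgue2022}, who change the second pull and distinguish three cases.
The next result implies their Theorem~2, in which $K+1$, $5$, and $6$ are replaced by $K+2$, $47$, and $2(\pi^2/3+1)$.

\begin{theorem}\label{thm:general}
Let $K, d \ge 2$, with $d$ dividing $T$.
On any LSD bandit, both versions of \isi{} over admissible blocks, with $\alpha = 1.5$, satisfy
\[
R_T \le \frac{(K+1)T}{d} + 5d\sqrt{2KT\log\frac{T}{d}} + 6Kd^3\,.
\]
\end{theorem}

\begin{proof}
Let $B'_t$ be $B^*_t$ with its first arm replaced by any arm other than its second.
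Lemma~\ref{lem:repair} and the first inequality of \eqref{eq:sandwich} give $D_t \le K + 1 + \rew(B'_t) - \rew(B_t)$, which replaces \eqref{eq:approx}.
Since $B'_t$ is admissible, \eqref{eq:optimism} holds with $B'_t$ in place of $B^*_t$.
The rest of the proof of Theorem~\ref{thm:main} is unchanged, with $L \le Lm = 2Kd^2$.
\end{proof}

\end{document}
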